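# SPREADAGG: Byzantine Machine Learning with Untrusted Servers at Constant Bandwidth Overhead in High Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We present SPREADAGG, a family of protocols for robust gradient aggregation in which neither the $n$ workers nor the $p$ parameter servers are trusted. Replicating the server multiplies each worker's traffic by the number of replicas. Damaskinos et al. (2019) left open whether untrusted servers can be handled efficiently. We show that a constant factor suffices.

For any fixed $\theta>0$, SPREADAGG tolerates a fraction $1/3-\theta$ of Byzantine workers together with the same fraction of Byzantine servers. It is deterministic and asynchronous, uses no cryptography, and ends after a constant number of message delays. In dimension $d\ge p^3+pn^2$, each worker exchanges $O(d)$ real numbers. The correct workers approximately agree on a vector within $O(\sqrt{f\Lambda/n})$ of their average, up to a chosen additive tolerance. Here $f$ bounds the number of Byzantine workers and $\Lambda$ is the top eigenvalue of the empirical covariance of the correct inputs. This error is optimal even for a trusted server.

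If the fraction of Byzantine servers is small enough, a simpler variant needs one push and one pull, and its overhead factor is arbitrarily close to 1 for $d\gg p^3$. Its error depends on the trace of the covariance instead of $\Lambda$. Our results are theoretical: they assume exact real arithmetic, and the constants are large.

## 1 INTRODUCTION

Large models are trained by many workers whose gradients must be combined at every step. This is affordable because the parameter server can be *sharded*. Each of $p$ servers averages $d/p$ coordinates, so a worker sends $d$ numbers and receives $d$ numbers, whatever the size of the system.

AGGREGATHOR (Damaskinos et al., 2019) protects training against Byzantine workers by replacing the average with a robust *gradient aggregation rule* (GAR). It trusts the server. Its authors conclude by asking how to drop that assumption, and they anticipate that state machine replication may be hard to make efficient for gradient descent.

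The obstacle is a conflict between sharding and distrust. An adversary who may corrupt $g$ servers controls any coordinate entrusted to at most $g$ of them. Later deterministic solutions therefore send entire vectors to all servers (El-Mhamdi et al., 2020) or to all peers (El-Mhamdi et al., 2021; Farhadkhani et al., 2023). A worker's traffic grows from order $d$ to order $pd$ or $nd$.

Error-correcting codes are the usual alternative to replication, but a robust GAR is not linear. Servers that apply it to coded shares do not produce a codeword. Moreover, Byzantine workers need not send codewords, and asynchronous servers hear from different workers.

Our starting observation is that all three effects can be treated as noise. Suppose the encoding is a Euclidean isometry. The squared error of a robust GAR on one shard is controlled by the variance of the correct shares in that shard, and these variances add up to the variance of the correct gradients. The replies thus form the codeword of the correct average, plus small noise, plus arbitrary errors on a few shards. A stable decoder removes the last term. Nobody needs to verify a share or agree on which workers to exclude.

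We develop this observation into four results.

- With a small fraction of Byzantine servers, robust aggregation keeps the message pattern of an ordinary sharded server and nearly the same traffic (Theorem 1).
- With almost a third of the servers Byzantine, a constant overhead gives robust aggregation and approximate agreement (Theorem 2).
- With almost a third of both workers and servers Byzantine, the optimal dimension-free error is also attainable at constant overhead (Theorem 3). This uses a spectral filter that works even though servers may lie about the data they hold.
- These protocols support SGD on smooth non-convex losses with heterogeneous data (Theorem 4).

The traffic bounds contain an additive polynomial in $n$ and $p$. When every node is both a worker and a server, the traffic per node and step is $O(d+n^3)$, against $\Omega(nd)$ for the deterministic protocols above.

§2 fixes notation and recalls our tools. §3 describes the protocols and §4 states their guarantees. §5 discusses earlier work and §6 concludes. The proofs follow the references.

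## 2 BACKGROUND AND PRELIMINARIES

### 2.1 Stochastic Gradient Descent

Let $H$ be the set of correct workers. Worker $i\in H$ has a loss $Q_i:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient. The objective $Q=|H|^{-1}\sum_{i\in H}Q_i$ is bounded below.

Without a trusted server, each worker keeps its own model $x_i^{(t)}$, starting from a common $x^{(0)}$. At step $t$ it draws a stochastic gradient $G_i^{(t)}$ at its model and submits

$$x_i^{(t)}-G_i^{(t)}/L \tag{1}$$

to an aggregation protocol. Its output becomes $x_i^{(t+1)}$. Given everything that precedes the draw, $G_i^{(t)}$ has mean $\nabla Q_i(x_i^{(t)})$ and mean squared deviation at most $\sigma^2$.

### 2.2 Byzantine Resilience

For correct inputs $(x_i)_{i\in H}$ with average $\bar x$, put

$$\Sigma=\frac1{|H|}\sum_{i\in H}(x_i-\bar x)(x_i-\bar x)^\top,\qquad V=\operatorname{tr}\Sigma,\qquad \Lambda=\|\Sigma\|.$$

Norms are Euclidean for vectors and spectral for matrices. Two standard benchmarks for the distance between a GAR's output and $\bar x$ are $O(\sqrt{fV/n})$ and $O(\sqrt{f\Lambda/n})$ (Allouah et al., 2023a; 2023b). The second is called *dimension-free*. It can be smaller by a factor of order $\sqrt{\min(n,d)}$.

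Neither can be improved, even with a trusted server. Let $d=1$, with $n-f$ inputs equal to $0$ and $f$ equal to $a>0$. If the latter are Byzantine, then $V=0$ and the rule must return $0$. If all workers are correct, that answer has error $af/n\ge\sqrt{fV/n}$, and $V=\Lambda$.

Damaskinos et al. also ask for *strong* resilience. With the total gradient noise normalized, each output coordinate should be within $O(1/\sqrt d)$ of that of a correct gradient, in expectation.

### 2.3 Algorithms

The **trimmed mean** (Yin et al., 2018) of $n-f$ numbers discards the $f$ largest and the $f$ smallest and averages the rest. We apply it coordinate-wise, and write

$$\kappa=\frac{3f}{n-3f}.$$

We use two deterministic asynchronous protocols for a group of $c$ processes of which fewer than $c/3$ are faulty. Neither needs cryptography.

**Reliable broadcast** (Bracha, 1987a). Correct processes deliver at most one value from a given sender, and never different values. If the sender is correct, they all deliver its value. If one of them delivers, all do. Both of these take $O(1)$ message delays. The value is transmitted $O(c^2)$ times, and the sender may be outside the group.

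**Approximate agreement** (Abraham et al., 2004). After $j$ iterations, the correct processes hold numbers in the range of their inputs, with spread at most $2^{-j}$ times the initial spread. An iteration takes $O(1)$ message delays and transmits $\operatorname{poly}(c)$ numbers.

We also use **expanders** (Hoory et al., 2006). For every $\omega>0$ there is a $c$ such that, for every $p$, some $c$-regular multigraph on $p$ vertices has all nontrivial eigenvalues at most $\omega c$ in absolute value.

## 3 DESIGN OF SPREADAGG

### 3.1 Threat model and parameter servers

At most $f\ge1$ of the $n$ workers and at most $g$ of the $p$ servers are Byzantine. Links are point-to-point and identify the sender. Messages between correct nodes arrive eventually.

The adversary has unbounded computing power, sees all inputs and messages, and controls the schedule. Byzantine nodes may stay silent or tell different nodes different things. Time is measured in units of the longest delay between correct nodes.

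*Traffic* counts the real numbers that a correct node sends or reads. Malformed and surplus messages are ignored. Arithmetic is exact, and we treat the convex programs in SELECT below as solved exactly. Their size does not depend on $d$. The parameter $\zeta>0$ is an arbitrary additive tolerance.

### 3.2 Communication layer

Fix a dyadic rate $\rho\in(0,1)$. Let $q$ be the least power of two with $q\ge\max(p,q_0)$, where $q_0$ is a sufficiently large constant depending on $\rho$. Put $N=q^3$ and $k=\rho N$.

**Encoding.** Choose $k$ columns of the orthogonal $N\times N$ Walsh–Hadamard matrix at random. Assign each of the $N$ rows independently to a uniformly random one of $p$ *shards*. These choices are made once and are public. Lemma 3 shows that a good choice exists; we fix one, so the protocols use no randomness.

To encode $x$, pad it with zeros, cut it into chunks of length $k$, and multiply each chunk by the chosen $N\times k$ matrix. This defines an isometry $\Phi$ whose output has length at most $d/\rho+N$. The coordinates of $\Phi x$ in shard $s$ form the *share* $\Phi_sx$. Put $P=\Phi\Phi^\top$.

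**Decoding.** Let $\mathrm{Top}_b$ keep the $b$ shards of largest norm and set the others to zero. Given a word $a$, the decoder with budget $b$ runs hard thresholding (Blumensath & Davies, 2009):

$$e^0=\mathrm{Top}_b(a),\qquad e^{t+1}=\mathrm{Top}_b\Big(e^t+\frac{(I-P)(a-e^t)}{1-\rho}\Big). \tag{2}$$

It stops at the first $t$ with $3\cdot2^{-t}\|a-e^0\|\le(1-\rho)\zeta$ and returns $\Phi^\top(a-e^t)$, without the padding. We always keep $b\le\varepsilon_\rho p$, where

$$\varepsilon_\rho=\tfrac13\big(\rho(1-\rho)/96\big)^9.$$

### 3.3 Architecture and Byzantine resilience

SPREADAGG consists of three protocols.

**DIRECT.**

1. Worker $i$ sends $\Phi_sx_i$ to server $s$.
2. Each server takes the trimmed mean of the first $n-f$ shares it receives and sends it to every worker.
3. Each worker waits for $p-g$ replies, fills the other shards with zeros, and decodes with budget $2g$.

The next two protocols assume $g\le(1/3-\theta)p$. Put $h=\lfloor\theta\varepsilon_\rho p/10\rfloor$. We may assume $h\ge1$ by letting every server play the same constant number of roles.

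Shard $s$ is entrusted to a *committee*: the $c$ neighbors of $s$ in an expander on the servers with $\omega^2=\theta^3\varepsilon_\rho/10$. Each server holds $c$ seats, and $c$ depends only on $\theta$ and $\rho$. Put $c_0=\lfloor(c-1)/3\rfloor$.

**COMMITTEE.**

1. Worker $i$ sends $\Phi_sx_i$ to every seat of committee $s$.
2. Each seat takes the trimmed mean of its first $n-f$ shares. The committee runs $j$ iterations of approximate agreement on each coordinate. Each seat sends its result to every worker.
3. Once a worker has $c-c_0$ replies from a committee, it takes their coordinate-wise median. When it has $p-h$ such medians, it fills the other shards with zeros and decodes with budget $2h$.

In both protocols, the adversary can bias each shard separately. For a dimension-free error, a worker makes all shards use the same weights. Different workers may choose different weights. We write $|w|=\sum_iw_i$ and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. A *density matrix* is a positive semidefinite matrix of trace 1.

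**SELECT** (with $\rho=1/2$). Every worker performs steps 2–4 separately.

1. Worker $i$ reliably broadcasts its share to committee $s$; call the delivered share $z_{is}$. Seats send every worker the inner products $\langle z_{is},z_{i's}\rangle$ as they become available. A worker accepts a value from a committee once $c_0+1$ seats report it.

2. Call $(i,s)$ *absent* until $\|z_{is}\|^2$ has been accepted. Wait until this linear program in $u,v\ge0$ is feasible:
$$u_i+v_s\ge1\ \text{ for all absent }(i,s),\qquad \sum_iu_i\le f,\qquad\sum_sv_s\le h.$$
Fix a solution, and set $A=\{i:u_i\le1-\theta\}$ and $T_0=\{s:v_s<\theta\}$. Wait for the full $A\times A$ Gram matrix $K_s$ from a set $T$ of all but $h$ committees in $T_0$. Replace any $K_s$ that is not positive semidefinite by zero.

3. Start with $w_i=1$ for $i\in A$, and put $\beta=\theta/(8h)$. Repeat the following until $|w|=|A|-2f$.

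   (a) From $K_s$, compute the matrix $L_s$, indexed by the support of $w$, with entries $\sqrt{w_iw_{i'}}\,\langle z_{is}-m_s,z_{i's}-m_s\rangle$. Here $m_s=\sum_iw_iz_{is}/|w|$.

   (b) Over $y\in(-\infty,0]^T$, minimize
$$\Psi(y)=\log\Big\|\sum_{s\in T}e^{y_s}\big(L_s+\tfrac{\zeta^2}{p}I\big)\Big\|-\beta\sum_{s\in T}y_s. \tag{3}$$
Let $\Gamma$ be a density matrix certifying optimality, as in Lemma 6.

   (c) Replace each $w_i$ by $w_i-\tau\Gamma_{ii}$, with $\tau$ as large as possible subject to $w\ge0$ and $|w|\ge|A|-2f$.

4. Ask each committee in $T$ for $\sum_iw_iz_{is}/|w|$. Wait for all but $h$ of them, fill the other shards with zeros, and decode with budget $\lfloor10h/\theta\rfloor$.

5. Run COMMITTEE, with its own parameters, on the decoded vectors.

Step 3(b) keeps a lying committee from framing correct workers. It scales down a few committees until none supplies more than a small part of the evidence used in step 3(c).

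## 4 ANALYSIS OF SPREADAGG

Hidden constants depend only on the fixed parameters $\rho$, $\theta$ and $\eta$. We write $y_i$ for the output of worker $i$. Theorems 1–3 hold for all inputs and in every execution.

### 4.1 Few Byzantine Servers

**Theorem 1.** *Fix a dyadic $\rho\in(0,1)$, and let $n>3f$ and $g\le\varepsilon_\rho p/2$. DIRECT ends after two message delays, with no communication between servers. Each worker sends at most $d/\rho+O(p^3)$ numbers and reads at most as many. Every correct worker obtains*

$$\|y_i-\bar x\|\le\frac9{1-\rho}\sqrt{\kappa V}+\zeta.$$

As $\rho$ approaches 1, the leading term of the traffic approaches that of unprotected averaging. The number of Byzantine servers tolerated remains linear in $p$.

The proof allows the $f$ wrong inputs to differ between servers, and the wrong or missing replies to differ between workers. DIRECT therefore also covers faults that move between links and steps, within these budgets. Nor does it hide information in long real numbers. Rounding all messages to multiples of $\Delta$ adds only $O(\Delta\sqrt{d+p^3})$ to the error.

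### 4.2 Almost a Third of Byzantine Servers

**Theorem 2.** *Fix $\theta\in(0,1/3)$ and $\eta\in(0,1)$, and let $n>3f$ and $g\le(1/3-\theta)p$. For suitable constants $\rho$ and $j$, COMMITTEE ends after $O(1)$ message delays. Its traffic is $O(d+p^3)$ per worker and $O(n(d+p^3)/p)$ per server. There is a vector $z$ such that*

$$\|z-\bar x\|\le\sqrt{\kappa V},\qquad\|y_i-z\|\le\eta\sqrt{\kappa V}+\zeta\quad\text{for all }i\in H.$$

The bound on $z$ is the same that Lemma 2 gives for the trimmed mean on one trusted server.

**Theorem 3.** *Fix $\theta\in(0,1/3)$ and $\eta\in(0,1)$, and let $f\le(1/3-\theta)n$ and $g\le(1/3-\theta)p$. SELECT ends after $O(1)$ message delays. Its traffic is $O(d+p^3+pn^2)$ per worker and $O(n(d+p^3)/p+n^3)$ per server. With suitable internal parameters, there is a vector $z$ such that*

$$\|z-\bar x\|\le C_\theta\sqrt{f\Lambda/n}+\zeta,\qquad\|y_i-z\|\le\eta\sqrt{f\Lambda/n}+\zeta\quad\text{for all }i\in H.$$

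Taking $p=n$ and $g=f$ gives a robust all-reduce with $O(d+n^3)$ traffic per node. Its error is optimal up to a constant by §2.2. Its resilience is optimal up to $\theta$, since asynchronous averaging agreement is impossible for $n\le3f$ (El-Mhamdi et al., 2021).

### 4.3 Consequences for Learning

**Theorem 4.** *Assume the setting of §2.1, with a fixed set $H$, $f\le(1/3-\theta)n$ and $g\le(1/3-\theta)p$. Suppose that at every $x$, the empirical covariance of $(\nabla Q_i(x))_{i\in H}$ has norm at most $\varsigma^2$. Run (1) with SELECT and $\eta=1/4$ for $K$ steps. Then every correct worker satisfies*

$$\frac1K\sum_{t<K}\mathbb E\|\nabla Q(x_i^{(t)})\|^2\le C_\theta\Big(\frac{L(Q(x^{(0)})-\inf Q)}K+\frac{(1+f)\sigma^2}n+\frac{f\varsigma^2}n+L^2\zeta^2\Big).$$

*The same holds with COMMITTEE and $\eta=\sqrt\theta/4$ if $\varsigma^2$ bounds the trace of that covariance.*

Mini-batches of size $B$ replace $\sigma^2$ by $\sigma^2/B$. Only the heterogeneity term remains as $K$ and $B$ grow and $\zeta$ shrinks.

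**Coordinate-wise leeway.** Run COMMITTEE separately on each chunk of $k=O(p^3)$ coordinates, under the fault bounds of Theorem 4. Suppose the correct inputs are i.i.d., with variance at most $\sigma^2/d$ per coordinate. Each chunk has $\mathbb EV\le k\sigma^2/d$. By Theorem 2, each coordinate of $y_i-x_i$ then has expected absolute value $O(p^{3/2}\sigma/\sqrt d)+\zeta$. For fixed $p$ and $\zeta\le\sigma/\sqrt d$, this is the scaling required by strong resilience. The constant grows with $p$.

**Cost analysis.** In DIRECT and COMMITTEE, a server's work is linear in its traffic, because trimmed means can be computed by linear-time selection. Encoding, and each decoding iteration, costs a worker $O((d+p^3)\log 2p)$ operations. Decoding takes $O(\log(2+(\|\bar x\|+\sqrt{\kappa V})/\zeta))$ iterations.

In SELECT, the servers together perform $O(n^2(d+p^3)+pn^3)$ operations. For large $d$ this is the $O(n^2d)$ that AGGREGATHOR spends on its single server. Each worker also solves polynomially many linear programs and at most $n$ instances of (3).

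## 5 RELATED WORK

Most robust aggregation assumes a trusted server. This includes Bulyan (El Mhamdi et al., 2018), the recent analysis of Multi-Krum by Bareilles et al. (2026), and recent methods that reduce communication (Li et al., 2026; Shestakov et al., 2026). Draco (Chen et al., 2018) uses codes to make the workers' computations redundant. Our workers share no data, and the code protects the aggregation.

The closest work in our threat model is ByzSGD (El-Mhamdi et al., 2020), averaging agreement (El-Mhamdi et al., 2021) and MoNNA (Farhadkhani et al., 2023). We take from them the idea that approximate agreement suffices for learning, and the drift argument behind Theorem 4. They exchange entire vectors with all servers or peers. To our knowledge, SPREADAGG is the first deterministic asynchronous protocol for this task with $O(d)$ traffic per worker and a constant fraction of Byzantine servers.

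Cheaper protocols exist under other assumptions. BTARD (Gorbunov et al., 2022) has $O(d+n^2)$ traffic per peer, but uses synchrony, cryptography and random recomputation on public data. El Mrini et al. (2025) let each node pull from logarithmically many random peers, with probabilistic guarantees. Packed multiparty computation (Franklin & Yung, 1992; Damgård et al., 2010) evaluates circuits exactly with small amortized overhead, and So et al. (2021) compute distances on secret shares. These methods also provide privacy, which we do not. They verify shares interactively and agree on the inputs. Deterministic asynchronous protocols cannot in general reach such agreement (Fischer et al., 1985).

Correcting gross errors and small noise with real codes is due to Candès & Tao (2005) and Candès & Randall (2008). Lemma 3 adapts the polynomial extrapolation argument for random paving (Bourgain & Tzafriri, 1991; Tropp, 2008), using moments high enough for a union bound over all sets of servers. Committees of the kind we use go back to Bracha (1987b). SELECT builds on spectral filtering (Diakonikolas et al., 2017; Zhu et al., 2022), and the rescaling (3) resembles that of Forster (2002).

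## 6 CONCLUDING REMARKS

In high dimension, removing trust from the parameter server costs a constant factor in traffic and preserves the optimal order of the aggregation error. Robust aggregation is already approximate, and a stable code can absorb the inconsistencies between servers within that same error.

Our constants are poor, particularly $\varepsilon_\rho$, and we report no experiments. We leave open whether the fast code can be made explicit, and whether the factor $p^{3/2}$ in the coordinate-wise leeway can be removed at the same cost.

## REFERENCES

Abraham, I., Amit, Y., and Dolev, D. Optimal resilience asynchronous approximate agreement. *OPODIS*, 2004.

Allouah, Y., et al. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. *AISTATS*, 2023a.

Allouah, Y., et al. On the privacy-robustness-utility trilemma in distributed learning. *ICML*, 2023b.

Bareilles, G., Bouaziz, W., Fageot, J., and El-Mhamdi, E.-M. Byzantine machine learning: MultiKrum and an optimal notion of robustness. arXiv:2602.03899, 2026.

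Blumensath, T. and Davies, M. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*, 2009.

Bourgain, J. and Tzafriri, L. On a problem of Kadison and Singer. *J. Reine Angew. Math.*, 1991.

Bracha, G. Asynchronous Byzantine agreement protocols. *Inf. Comput.*, 1987a.

Bracha, G. An $O(\log n)$ expected rounds randomized Byzantine generals protocol. *JACM*, 1987b.

Candès, E. and Randall, P. Highly robust error correction by convex programming. *IEEE Trans. Inf. Theory*, 2008.

Candès, E. and Tao, T. Decoding by linear programming. *IEEE Trans. Inf. Theory*, 2005.

Chen, L., et al. Draco: Byzantine-resilient distributed training via redundant gradients. *ICML*, 2018.

Damaskinos, G., El Mhamdi, E. M., Guerraoui, R., Guirguis, A., and Rouault, S. AggregaThor: Byzantine machine learning via robust gradient aggregation. *SysML*, 2019.

Damgård, I., Ishai, Y., and Krøigaard, M. Perfectly secure multiparty computation and the computational overhead of cryptography. *EUROCRYPT*, 2010.

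Diakonikolas, I., et al. Being robust (in high dimensions) can be practical. *ICML*, 2017.

El Mhamdi, E. M., Guerraoui, R., and Rouault, S. The hidden vulnerability of distributed learning in Byzantium. *ICML*, 2018.

El-Mhamdi, E.-M., et al. Genuinely distributed Byzantine machine learning. *PODC*, 2020.

El-Mhamdi, E.-M., et al. Collaborative learning in the jungle. *NeurIPS*, 2021.

El Mrini, A., Farhadkhani, S., and Guerraoui, R. Robust and efficient collaborative learning. Preprint, 2025.

Farhadkhani, S., et al. Robust collaborative learning with linear gradient overhead. *ICML*, 2023.

Fischer, M., Lynch, N., and Paterson, M. Impossibility of distributed consensus with one faulty process. *JACM*, 1985.

Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.

Franklin, M. and Yung, M. Communication complexity of secure computation. *STOC*, 1992.

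Gorbunov, E., et al. Secure distributed training at scale. *ICML*, 2022.

Hoory, S., Linial, N., and Wigderson, A. Expander graphs and their applications. *Bull. AMS*, 2006.

Li, C., et al. Byzantine-robust and communication-efficient distributed training: Compressive and cyclic gradient coding. arXiv:2603.28780, 2026.

Shestakov, A., Aletov, V., and Beznosikov, A. On Johnson-Lindenstrauss transforms for Byzantine-robust optimization. arXiv:2610.27989, 2026.

So, J., Güler, B., and Avestimehr, A. S. Byzantine-resilient secure federated learning. *IEEE JSAC*, 2021.

Tropp, J. The random paving property for uniformly bounded matrices. *Studia Math.*, 2008.

Yin, D., et al. Byzantine-robust distributed learning: Towards optimal statistical rates. *ICML*, 2018.

Zhu, B., Jiao, J., and Steinhardt, J. Robust estimation via generalized quasi-gradients. *Inf. Inference*, 2022.

---

# Supplementary proofs: SPREADAGG Byzantine Resilience and Convergence

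## A Theoretical Context

We begin with two standard facts. For vectors $\xi_i$ and weights $w$, write $m(w)=\sum_iw_i\xi_i/|w|$.

**Lemma 1.** *Let $0\le w'\le w$ with $|w'|>0$, and let $\lambda=\|\sum_iw_i(\xi_i-m(w))(\xi_i-m(w))^\top\|$. Then*

$$\|m(w')-m(w)\|^2\le\frac{|w|-|w'|}{|w|\,|w'|}\,\lambda.$$

*Proof.* Drop the indices with $w_i=0$. Fix a unit vector $v$, and put $a_i=\langle v,\xi_i-m(w)\rangle$ and $\pi=|w'|/|w|$. Since $\sum_iw_ia_i=0$,

$$|w'|\,\langle v,m(w')-m(w)\rangle=\sum_iw_i(w_i'/w_i-\pi)a_i.$$

We have $\sum_iw_i(w'_i/w_i-\pi)^2\le|w|\pi(1-\pi)$ and $\sum_iw_ia_i^2\le\lambda$. Apply Cauchy–Schwarz. □

**Lemma 2.** *Let $n>3f$, and let the correct workers hold numbers with mean $\mu$ and empirical variance $s^2$. Suppose that $n-f$ numbers are received, and that all but at most $f$ are the numbers of distinct correct workers. Their trimmed mean is within $\sqrt\kappa\,s$ of $\mu$.*

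*Proof.* Let $f'\le f$ be the number of exceptions. For $f<\ell\le n-2f$, the $\ell$-th smallest received number lies between the $(\ell-f')$-th and the $\ell$-th smallest correct received numbers. So the trimmed mean lies between the means of two subsets of $H$ of size $n-3f$. By Lemma 1, each of these means is within $\sqrt\kappa\,s$ of $\mu$. □

## B The Code: Spreading and Decoding

Put $M=P-\rho I$. For a set $S$ of shards, $M_{SS}$ is the principal submatrix on their coordinates.

**Lemma 3.** *With probability at least $1/2$ over the choices in §3.2, every shard has at most $2N/p$ coordinates per chunk, and*

$$\|M_{SS}\|\le24\,(|S|/p)^{1/9}\quad\text{for every }S\subseteq[p].$$

*Proof.* The matrix $M$ is block diagonal with identical blocks, so it suffices to treat one chunk.

*(Entries.)* We have $\|M\|\le1$, and the diagonal of $M$ is zero. Distinct Hadamard rows are orthogonal. Hence an off-diagonal entry of $NM$ is a sum of $k$ signs drawn without replacement from a balanced population. By Hoeffding's inequality, all entries of $M$ have modulus at most $N^{-4/9}$, except with probability $2N^2\exp(-N^{1/9}/2)$. Fix columns for which this holds.

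*(Moments.)* Let $R$ be diagonal with independent Bernoulli($\tau$) entries, and put

$$F(\tau)=\mathbb E\operatorname{tr}(RMR)^q.$$

Expanding the trace over closed walks shows that $F(\tau)=\sum_{\ell=0}^qc_\ell\tau^\ell$ is a polynomial of degree at most $q$. Since $q$ is even, $0\le F\le N$ on $[0,1]$.

Let $B=\operatorname{tr}R$. Then $\operatorname{tr}(RMR)^q\le\|RMR\|_F^q\le(N^{-4/9}B)^q$. For $\tau\le1/N$,

$$\mathbb EB^q\le q!\,\mathbb Ee^B\le q!\,e^{e-1}\le q^q.$$

As $q=N^{1/3}$, we get $F\le N^{-q/9}$ on $[0,1/N]$.

*(Extrapolation.)* Bernstein's growth inequality says that a polynomial of degree at most $q$ that is bounded by 1 on $[0,1]$ has modulus at most $(a+\sqrt{a^2-1})^q$ at $z\in\mathbb C$, where $a=|z|+|z-1|$. On the unit circle this is at most $6^q$. By Cauchy's estimate, so is the modulus of each coefficient. Applying this to $F(\tau)$ and to $F(\tau/N)$ gives

$$|c_\ell|\le6^q\min\big(N,\;N^{\ell-q/9}\big).$$

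Let $1/N\le\tau\le1$. For $\ell\le q/9$, we have $N^{\ell-q/9}\tau^\ell=\tau^{q/9}(N\tau)^{\ell-q/9}\le\tau^{q/9}$. For larger $\ell$, we have $N\tau^\ell\le N\tau^{q/9}$. Therefore $F(\tau)\le(q+1)N6^q\tau^{q/9}$, and Markov's inequality gives

$$\Pr\big[\|RMR\|>24\tau^{1/9}\big]\le(q+1)N4^{-q}.$$

*(Union bound.)* For a fixed nonempty $S$, each coordinate falls in $S$ independently with probability $|S|/p\ge1/N$. There are at most $2^q$ sets, so the norm bound fails with probability at most $(q+1)q^32^{-q}$. By Chernoff's bound, some shard is too large with probability at most $pe^{-N/(3p)}$. The three failure probabilities sum to less than $1/2$ when $q_0$ is large. □

**Lemma 4.** *Let $b\le\varepsilon_\rho p$, and let $a=\Phi x+\nu+e$, where $e$ is supported on at most $b$ shards. The decoder's output $y$ satisfies*

$$\|y-x-\Phi^\top\nu\|\le\frac{8\sqrt\rho}{1-\rho}\|\nu\|+\zeta.$$

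*The decoder runs for $O(\log(2+(\|x\|+\|\nu\|)/\zeta))$ iterations.*

*Proof.* We work with padded vectors; removing the padding only decreases distances. Put $\delta=\rho(1-\rho)/4$. By Lemma 3, every set $J$ of at most $3b$ shards satisfies

$$\|M_{JJ}\|\le\delta,\qquad\|\Phi_J\|^2=\|P_{JJ}\|\le\rho+\delta. \tag{4}$$

Let $v$ be the argument of $\mathrm{Top}_b$ in the recursion (2). Since $(I-P)\Phi=0$ and $I-P=(1-\rho)I-M$,

$$v=e+\frac{(I-P)\nu-M(e-e^t)}{1-\rho}.$$

Let $J$ be the union of the shard supports of $e$, $e^t$ and $e^{t+1}$. The vector $e^{t+1}$ is a closest vector to $v$ among those supported on $b$ shards. Hence $\|v_J-e^{t+1}\|\le\|v_J-e\|$, and

$$\|e^{t+1}-e\|\le2\|v_J-e\|\le\tfrac12\|e^t-e\|+\frac{2\|\nu\|}{1-\rho}. \tag{5}$$

Put $r=\|a-e^0\|$. Outside the supports of $e$ and $e^0$, the words $a-e^0$ and $\Phi x+\nu$ coincide. By (4), those coordinates carry squared norm at least $\frac34(1-\rho)\|x\|^2$ of $\Phi x$. Thus $\|x\|\le2(r+\|\nu\|)/(1-\rho)$, and

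$$\|e^0-e\|\le r+\|x\|+\|\nu\|\le\frac{3(r+\|\nu\|)}{1-\rho}.$$

Iterating (5) up to the stopping time gives $\|e^t-e\|\le\zeta+7\|\nu\|/(1-\rho)$.

Finally, $y-x-\Phi^\top\nu=\Phi^\top(e-e^t)$. By (4), its norm is at most $\sqrt{\rho+\delta}\,\|e-e^t\|$. Since $\rho+\delta\le\min(1,5\rho/4)$, the error bound follows. The iteration count follows from $r\le\|a-e\|\le\|x\|+\|\nu\|$. □

## C DIRECT and COMMITTEE: Resilience and Agreement

Let $s_\ell^2$ be the empirical variance of coordinate $\ell$ of $(\Phi x_i)_{i\in H}$. Since $\Phi$ is an isometry,

$$\sum_\ell s_\ell^2=V. \tag{6}$$

**Proof of Theorem 1.** Every correct server receives $n-f$ shares, and every correct worker receives $p-g$ replies. So the protocol ends after two delays. The traffic bound is the length of the code.

Define $\nu$ on the shard of a correct server $s$ as its reply minus $\Phi_s\bar x$, and as zero on other shards. Lemma 2 and (6) give $\|\nu\|^2\le\kappa V$. This holds whatever the Byzantine workers sent, and whichever workers each server heard.

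A correct worker's word differs from $\Phi\bar x+\nu$ only on Byzantine or missing shards. There are at most $2g$ of these. Lemma 4 gives

$$\|y_i-\bar x\|\le\Big(1+\frac{8\sqrt\rho}{1-\rho}\Big)\sqrt{\kappa V}+\zeta,$$

which implies the theorem. Rounding messages to multiples of $\Delta$ changes each coordinate of $\nu$ by at most $\Delta$, which proves the remark after it. □

Call a committee *good* if fewer than $c/3$ of its seats are Byzantine, and *bad* otherwise.

**Lemma 5.** *If $g\le(1/3-\theta)p$, at most $h$ committees are bad.*

*Proof.* Let $\pi$ be the fraction of Byzantine servers and $\pi_s$ the fraction of Byzantine seats in committee $s$. The eigenvalue bound gives $\sum_s(\pi_s-\pi)^2\le\omega^2p$. Each bad committee contributes at least $\theta^2$. Their number is therefore an integer at most $\theta\varepsilon_\rho p/10$. □

**Proof of Theorem 2.** Choose $\rho$ and $j$ with $8\sqrt\rho/(1-\rho)+2^{-j}\le\eta$. At least $p-h$ committees are good, and they answer within $O(j)$ delays. The traffic bounds follow because $c$ and $j$ are constants and shards have $O((d+p^3)/p)$ coordinates.

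Consider a coordinate $\ell$ held by a good committee. By Lemma 2, its correct seats start in the interval $(\Phi\bar x)_\ell\pm\sqrt\kappa\,s_\ell$. They finish in a subinterval of half-length at most $2^{-j}\sqrt\kappa\,s_\ell$. A worker's median lies in this subinterval, because at most $c_0$ of its $c-c_0\ge2c_0+1$ replies are Byzantine.

Let $\nu_\ell$ be the midpoint of the subinterval minus $(\Phi\bar x)_\ell$, and set $\nu=0$ on bad committees. Put $z=\bar x+\Phi^\top\nu$. By (6), $\|z-\bar x\|\le\sqrt{\kappa V}$.

Outside at most $2h$ shards, the word of worker $i$ equals $\Phi\bar x+\nu^i$ for a vector $\nu^i$ with

$$\|\nu^i\|\le\sqrt{\kappa V},\qquad\|\nu^i-\nu\|\le2^{-j}\sqrt{\kappa V}.$$

Lemma 4 now gives $\|y_i-z\|\le\eta\sqrt{\kappa V}+\zeta$. □

## D SELECT: Dimension-Free Resilience

**Proof of Theorem 3.** Fix a correct worker. We first check that its waits end, then analyze its filter in Lemmas 6 and 7, and finally decode.

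*(Termination.)* A value accepted from a good committee was reported by a correct seat, so it is correctly computed from the delivered shares. After $O(1)$ delays, no pair of a correct worker and a good committee is absent. The indicators of the Byzantine workers and the bad committees then solve the linear program.

No pair in $A\times T_0$ is absent, because there $u_i+v_s<1$. By reliable broadcast, all correct seats of a good committee in $T_0$ deliver all shares from $A$. At most $h$ committees are bad, so the remaining waits also end within $O(1)$ delays.

The constraints give $p-|T_0|\le h/\theta$ and $n-|A|\le f/(1-\theta)$. Consequently,

$$n-|A|\le2f,\qquad|A|-2f\ge n-3f-\theta n\ge2\theta n. \tag{7}$$

Each pass of step 3 sets a weight to zero or ends the loop, so there are at most $n$ passes. For a bad $s\in T$, choose any vectors $z_{is}$ with Gram matrix $K_s$.

**Lemma 6.** *The function $\Psi$ is convex and attains its minimum. At a minimizer, put $\alpha_s=e^{y_s}$ and $\lambda=\|\sum_s\alpha_sL_s\|$. At most $1/\beta$ indices have $\alpha_s<1$. Moreover, some density matrix $\Gamma$ supported on the top eigenspace of $\sum_s\alpha_sL_s$ satisfies*

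$$\alpha_s\langle L_s,\Gamma\rangle\le\beta(\lambda+\zeta^2)\quad\text{for all }s\in T.$$

*Proof.* Put $L_s'=L_s+\zeta^2I/p$. The first term of (3) is the maximum over unit vectors $v$ of the convex functions $\log\sum_se^{y_s}v^\top L_s'v$. It is at least $\log(\zeta^2/p)+\max_sy_s$. Hence

$$\Psi(y)\ge\log(\zeta^2/p)+(\beta-1/|T|)\sum_s|y_s|.$$

Our choice of $h$ gives $|T|\ge p/2>1/\beta$, so a minimizer exists.

Let $\lambda'=\|\sum_s\alpha_sL_s'\|\le\lambda+\zeta^2$. Adding a multiple of $I$ does not change eigenspaces. By the subdifferential formula for a maximum, the subgradients of $\Psi$ are the vectors

$$\big(\alpha_s\langle L'_s,\Gamma\rangle/\lambda'-\beta\big)_{s\in T},$$

with $\Gamma$ a density matrix on the top eigenspace. At a minimizer over $y\le0$, some subgradient is nonpositive and vanishes wherever $y_s<0$. This gives the inequality. The nonnegative numbers $\alpha_s\langle L_s',\Gamma\rangle/\lambda'$ sum to 1, so at most $1/\beta$ of them equal $\beta$. □

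**Lemma 7.** *Let $w^*$ be the final weights. There is a set $T'$ consisting of all but at most $1/\beta$ of the good committees in $T$ such that*

$$\sum_{s\in T'}\Big\|\frac{\sum_iw_i^*z_{is}}{|w^*|}-\Phi_s\bar x\Big\|^2\le C_\theta\Big(\frac{f\Lambda}n+\zeta^2\Big).$$

*Proof.* Write $w_H$ and $w_B$ for the restrictions of $w$ to correct and Byzantine workers. By (7), the correct workers lack at most $4f$ weight at any time. So whenever $|w_H|\ge2\theta n$, Lemma 1 shows that the $w_H$-weighted mean $x_w$ of the correct inputs satisfies

$$\|x_w-\bar x\|^2\le\frac{2f\Lambda}{\theta n}. \tag{8}$$

Put $\Gamma(H)=\sum_{i\in H}\Gamma_{ii}$, summing over the support of $w$. Suppose first that every pass has $\Gamma(H)\le1/2$. Of the total weight $2f$ removed, at least $f$ comes from Byzantine workers, so they retain none. Then (8) proves the lemma.

Otherwise, consider the first pass with $\Gamma(H)>1/2$, and let $w,\alpha,\lambda,\Gamma$ be its data. Earlier passes removed at least as much Byzantine weight as correct weight. Therefore

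$$|w_H|-|w_B|\ge|A|-2f\ge2\theta n,\qquad\frac{|w_B|}{|w|}\le\frac12-\theta. \tag{9}$$

We claim that

$$\lambda\le\max(\zeta^2,\,4n\Lambda/\theta). \tag{10}$$

Assume $\lambda>\zeta^2$. Let $\xi_i=(\sqrt{\alpha_s}\,z_{is})_{s\in T}$, and let $Y$ have rows $\sqrt{w_i}(\xi_i-m(w))$. Then $YY^\top=\sum_s\alpha_sL_s$ and $\|Y\|^2=\lambda$.

Put $\Xi=Y^\top\Gamma Y/\lambda$. Since $\Gamma$ is supported on the top eigenspace, $\Xi$ is a density matrix and $Y\Xi Y^\top=\lambda\Gamma$. The trace of $\Xi$ on block $s$ is $\alpha_s\langle L_s,\Gamma\rangle/\lambda\le2\beta$. Its trace on all bad blocks together is thus at most $2\beta h=\theta/4$.

Let $Y_H$ have rows $\sqrt{w_i}(\xi_i-m(w_H))$ for the correct $i$. Recentering the correct rows gives

$$\lambda\Gamma(H)=\|Y_H\Xi^{1/2}\|_F^2+|w_H|\,\big\|\Xi^{1/2}(m(w_H)-m(w))\big\|^2. \tag{11}$$

By Lemma 1 and (9), the last term is at most $\lambda|w_B|/|w|\le(1/2-\theta)\lambda$.

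For the first term, we use that a weighted second-moment matrix is smallest when centered at the weighted mean. This gives $\|Y_H\|^2\le\lambda$. On a good block, the correct shares are $\Phi_sx_i$. Since $\Phi$ is an isometry and $w_i,\alpha_s\le1$, the same fact shows that the good columns of $Y_H$ have squared norm at most $n\Lambda$. Splitting the columns into good and bad blocks yields

$$\|Y_H\Xi^{1/2}\|_F\le\sqrt{n\Lambda}+\tfrac12\sqrt{\theta\lambda}.$$

Since $\Gamma(H)>1/2$, equation (11) implies $\sqrt{\theta\lambda}\le\sqrt{n\Lambda}+\frac12\sqrt{\theta\lambda}$. This proves (10).

Later passes only lower the weights, so $w^*\le w$. Both $w^*$ and $w_H$ have total weight at least $2\theta n$, and each lacks at most $2f$ of the weight of $w$. Two applications of Lemma 1 give

$$\|m(w^*)-m(w_H)\|\le\frac{\sqrt{2f\lambda}}{\theta n}.$$

Let $T'$ be the set of good $s\in T$ with $\alpha_s=1$. On these blocks, $m(w^*)$ is the weighted mean in the statement, and $m(w_H)$ equals $\Phi_sx_w$. Combining the last display with (8) and (10) proves the lemma. □

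*(Decoding.)* Treat a shard as erroneous if it is outside $T'$ or unanswered in step 4. The number of such shards is at most

$$\underbrace{h/\theta+h}_{\text{outside }T}+\underbrace{h}_{\text{bad}}+\underbrace{8h/\theta}_{\text{scaled down}}+\underbrace{h}_{\text{unanswered}}\le10h/\theta\le\varepsilon_\rho p.$$

The decoder need not know which shards these are. By Lemmas 4 and 7, every correct worker ends step 4 within

$$R=C_\theta\big(\sqrt{f\Lambda/n}+\zeta\big)$$

of $\bar x$.

The correct inputs to step 5 therefore have mean within $R$ of $\bar x$, and total variance at most $R^2$. Apply Theorem 2 with parameter $\eta'$. It gives a vector $z$ with $\|z-\bar x\|\le(1+\sqrt\kappa)R$ and $\|y_i-z\|\le\eta'\sqrt\kappa R+\zeta$. Since $\kappa\le1/(3\theta)$, it suffices to take $\eta'$ and the internal tolerance to be small multiples of $\eta$ and $\zeta$, depending on $\theta$.

*(Traffic.)* Shares and weighted means cost the same order as in Theorem 2. In addition, each of the $cp$ seats exchanges $O(n^2)$ numbers with each worker. This gives the stated bounds. □

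## E Convergence

**Proof of Theorem 4.** Put $\varphi=f/n\le1/3$ and $s^2=\sigma^2+\varsigma^2$. Let $D$ denote $\Lambda$ for SELECT and $V$ for COMMITTEE. In both cases, $\sqrt D$ is a seminorm on families of vectors indexed by $H$, and $D\le V$.

Let $D_t$ be the value of $D$ on the submitted vectors (1), and let $\bar u_t$ be their average. Let $V_t$ and $\bar x_t$ be the total variance and the average of the correct models. Theorems 2 and 3, with $\kappa\le\varphi/\theta$, show that all outputs of step $t$ lie within

$$r_t=\tfrac14\sqrt{\varphi D_t}+\zeta$$

of a common point, and that

$$\|\bar x_{t+1}-\bar u_t\|\le C_\theta\big(\sqrt{\varphi D_t}+\zeta\big). \tag{12}$$

In particular, $V_{t+1}\le r_t^2$.

*(Drift.)* Write

$$G_i^{(t)}=\nabla Q_i(\bar x_t)+\big(\nabla Q_i(x_i^{(t)})-\nabla Q_i(\bar x_t)\big)+\chi_i^{(t)},$$

where $\chi_i^{(t)}$ is the sampling noise. The triangle inequality and smoothness give

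$$\sqrt{D_t}\le2\sqrt{V_t}+\frac\varsigma L+\frac1L\Big(\frac1{|H|}\sum_{i\in H}\|\chi_i^{(t)}\|^2\Big)^{1/2}.$$

Hence $\mathbb ED_t\le12\,\mathbb EV_t+3s^2/L^2$, and

$$\mathbb Er_t^2\le\tfrac\varphi8\,\mathbb ED_t+2\zeta^2\le\tfrac12\,\mathbb EV_t+\tfrac38\varphi s^2/L^2+2\zeta^2.$$

Since $V_0=0$, induction gives

$$\mathbb EV_{t+1}\le\mathbb Er_t^2\le\varphi s^2/L^2+4\zeta^2,\qquad\mathbb ED_t\le7s^2/L^2+48\zeta^2. \tag{13}$$

*(Descent.)* Define $E_t$ by $\bar x_{t+1}=\bar x_t-(\nabla Q(\bar x_t)+E_t)/L$. It is the sum of three terms:

- the average of $\nabla Q_i(x_i^{(t)})-\nabla Q_i(\bar x_t)$, whose norm is at most $L\sqrt{V_t}$;
- the aggregation error $L(\bar u_t-\bar x_{t+1})$, bounded by (12);
- the average of the $\chi_i^{(t)}$.

Listed in the order in which they are drawn, the $\chi_i^{(t)}$ are martingale differences. Their average therefore has second moment at most $\sigma^2/|H|$, whatever the schedule. With (13), we obtain

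$$\mathbb E\|E_t\|^2\le C_\theta\big(\sigma^2/n+\varphi s^2+L^2\zeta^2\big).$$

Smoothness gives

$$Q(\bar x_{t+1})\le Q(\bar x_t)-\frac1{2L}\|\nabla Q(\bar x_t)\|^2+\frac1{2L}\|E_t\|^2.$$

Summing over $t<K$ and taking expectations proves the bound for $\bar x_t$. For $t\ge1$, every correct model is within $2r_{t-1}$ of $\bar x_t$. Smoothness and (13) then transfer the bound to each correct worker. □
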